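# OPTIMAL ACCELERATION OF RELAXATION SWEEPS WITH VARIABLE RELAXATION FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=I-L-U$, where $L$ and $U$ are strictly lower and upper triangular and $\|L\|,\|U\|\le\beta<\frac12$. This paper considers all methods for $A\mathbf x=\mathbf b$ that are built from linear combinations and from forward and backward sweeps in the given ordering. Each sweep may have its own complex scalar relaxation factor.

It is shown that varying the factor does not improve the worst-case convergence factor. For Hermitian $A$, no method whose coefficients are independent of $\mathbf b$ reaches the worst-case error of Chebyshev-accelerated SSOR, with one constant factor, more than two sweeps earlier. Coefficients that depend on $\mathbf b$ give the same asymptotic factor. For non-Hermitian $A$, SSOR without acceleration is optimal in the same sense. The extremal matrices are five-point difference operators on large square grids. For a family of convection-diffusion operators joining the two cases, the optimal rate on large grids is found up to an absolute constant when $\beta$ is near $\frac12$, and a constant factor again attains it.

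For Poisson's equation on a square with mesh size $h$ and the rowwise ordering, reducing the error by $h^2$ requires at least of the order of $h^{-1/3}$ sweeps. For factors of modulus at most 2 and polynomially growing coefficients, the classical order $h^{-1/2}$ is necessary up to a logarithm.

**Key words.** relaxation methods, nonstationary SSOR, semi-iterative methods, asymptotic convergence factor, lower bounds, rational approximation

**AMS(MOS) subject classifications.** 65F10, 41A20

## 1. Introduction.

Consider a nonsingular linear system

$$A\mathbf x=(I-L-U)\mathbf x=\mathbf b\qquad(A\in\mathbb C^{n,n},\ \mathbf b\in\mathbb C^n),\tag{1.1}$$

with $L$ strictly lower triangular, $U$ strictly upper triangular, and solution $\mathbf x^*$. Eiermann, Niethammer, and Varga [6] proposed judging a relaxation factor $\omega$ by how well the resulting iteration can be accelerated. They studied this question for two splittings of $A$. They also gave a two-stage hybrid scheme that beats optimal block SOR on a convection-diffusion problem.

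In [6] the factor $\omega$ is chosen once. Here it may change at every sweep, and we ask for the best combination of relaxation and acceleration. There is reason to hope for a large gain. The symmetric SOR (SSOR) method is the Peaceman–Rachford iteration for $A=(\frac12I-L)+(\frac12I-U)$, and for constant-coefficient difference equations these two terms commute away from the boundary. For the usual commuting splitting of the Laplacian, cycling the Peaceman–Rachford parameter lowers the iteration count from $O(h^{-1})$ to $O(\log h^{-1})$ (cf. [13, Chap. 17]). We prove that sweeps admit no such gain.

A *sweep* with factor $\omega\in\mathbb C$ is the map $\mathbf s\mapsto(I-\omega B)^{-1}B\mathbf s$, where $B=L$ (forward) or $B=U$ (backward). It costs one pass through the entries of $B$. For $\omega=0$ it is a product, and for $\omega\neq0$ it is equivalent to a triangular solve. An *$m$-sweep method*, started from the zero vector, has the form

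$$\mathbf y_0:=\mathbf b,\qquad \mathbf y_j:=(I-\omega_jB_j)^{-1}B_j\sum_{i<j}\gamma_{j,i}\,\mathbf y_i\quad(1\le j\le m),\qquad \mathbf x:=\sum_{i\le m}\gamma_{m+1,i}\,\mathbf y_i.\tag{1.2}$$

Its *parameters* $B_j\in\{L,U\}$ and $\omega_j,\gamma_{j,i}\in\mathbb C$ are arbitrary, and its error is $\mathbf e:=\mathbf x^*-\mathbf x$. This covers the Jacobi, SOR, AOR, SSOR, and unsymmetric SOR methods with any sequence of factors, together with their $k$-step, hybrid, and flexible Krylov accelerations. It does not cover other orderings of the unknowns, or factors that vary within a sweep.

Let $\|\cdot\|$ be the Euclidean norm. In §§2–4 our information is $\|L\|,\|U\|\le\beta$, where $0<\beta<\frac12$. Put

$$\omega_\beta:=\frac{2}{1+\sqrt{1-4\beta^2}},\qquad q:=\beta\omega_\beta=\sqrt{\omega_\beta-1},\qquad \|\mathbf x\|_\star:=\|(I-\omega_\beta U)\mathbf x\|.\tag{1.3}$$

Since $(1-q)\|\mathbf x\|\le\|\mathbf x\|_\star\le(1+q)\|\mathbf x\|$, the two norms give the same asymptotic factors. We study

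$$\varepsilon_m(A):=\inf_{\rm parameters}\ \sup_{\mathbf x^*\ne\mathbf 0}\frac{\|\mathbf e\|_\star}{\|\mathbf x^*\|_\star},\qquad \tilde\varepsilon_m(A):=\sup_{\mathbf x^*\ne\mathbf 0}\ \inf_{\rm parameters}\frac{\|\mathbf e\|_\star}{\|\mathbf x^*\|_\star}\le\varepsilon_m(A).\tag{1.4}$$

In $\varepsilon_m$ the parameters may depend on $A$. In $\tilde\varepsilon_m$ they may depend on the solution as well, so lower bounds for $\tilde\varepsilon_m$ apply to every adaptive strategy.

All our lower bounds are proved for one model problem. Discretize $-\Delta w+\tau(w_x-w_y)+\lambda w=f$ on $(-1,1)^2$, with Dirichlet conditions, by central differences with $h=1/(N+1)$. Order the grid $G_N:=\{-N,\dots,N\}^2$ by rows. The resulting matrix $A_N(\beta,R)$ is given by

$$(L\mathbf x)_{j,l}=\tfrac\beta2\big[(1+R)x_{j-1,l}+(1-R)x_{j,l-1}\big],\qquad (U\mathbf x)_{j,l}=\tfrac\beta2\big[(1-R)x_{j+1,l}+(1+R)x_{j,l+1}\big],\tag{1.5}$$

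where $\beta=2/(4+\lambda h^2)$ and $R=\tau h/2$. We assume $0\le R\le1$, so that $\|L\|,\|U\|\le\beta$.

The methods that turn out to be optimal are classical. Chebyshev acceleration of SSOR goes back to Sheldon [11]. Its analysis is in Young [13, Chap. 15] and in Samarskii and Nikolaev [10], and its economical implementation is in Eisenstat [7]. The lower bounds are the contribution of this paper.

Three earlier lines of work are closest to them. Young [13, Chap. 10] treats variable factors in the red-black ordering, where $L^2=U^2=0$ and every sweep is only a product. The Zolotarev problem for two disks (cf. Starke [12]) shows that constant Peaceman–Rachford parameters are best for disks, but it concerns error functions of product form, without acceleration. Recent sharp lower bounds for algorithms based on products with $A$ and $A^*$ [3], [5] do not apply to triangular solves, one of which can carry information across the whole grid.

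The paper is arranged as follows. In §2, we attach a rational function of two variables to each method, even if its sweeps are unstable. In §3, we show that the optimal factor per sweep for Hermitian matrices is $q/(1+\sqrt{1-q^2})$. In §4, we show that it is $q$ without symmetry, and we treat all $R\in[0,1]$ for $q$ near 1. In those two sections $N$ tends to infinity before $m$ does. In §5, we consider grids of finite size, including Poisson's equation, for which a gap remains when the parameters are unrestricted.

## 2. Sweeps and rational functions.

We first recall what a constant factor achieves. With $\omega=\omega_\beta$, let

$$C(t):=\frac{1-\omega+\omega t}{1-\omega t}=-1+\frac{1-q^2}{1-\omega t},\qquad X:=C(L),\qquad Y:=C(U).$$

If $\|B\|\le\beta$ and $\mathbf s=(I-\omega B)\mathbf x$, expansion gives

$$q^2\|\mathbf s\|^2-\|C(B)\mathbf s\|^2=(1-q^2)\,\omega^2\big(\beta^2\|\mathbf x\|^2-\|B\mathbf x\|^2\big).\tag{2.1}$$

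Hence $\|X\|,\|Y\|\le q$. The scalar form of (2.1) shows that $C$ maps the disk of radius $\beta$ about 0 onto the disk of radius $q$ about 0. Moreover,

$$I-XY=\omega(2-\omega)(I-\omega L)^{-1}A\,(I-\omega U)^{-1}.\tag{2.2}$$

Let $\pi(t)=1-(1-t)\pi_1(t)$ be a polynomial of degree $k\ge1$. The vector

$$\mathbf x=\omega(2-\omega)(I-\omega U)^{-1}\pi_1(XY)(I-\omega L)^{-1}\mathbf b$$

is obtained with $2k$ sweeps. By (2.2), its error satisfies $(I-\omega U)\mathbf e=\pi(XY)(I-\omega U)\mathbf x^*$. Therefore

$$\varepsilon_{2k}(A)\le\|\pi(XY)\|.\tag{2.3}$$

This is semi-iterative SSOR, and $\pi(t)=t^k$ gives SSOR itself.

Now let $\mathbf L,\mathbf U$ be the commuting operators that (1.5) defines on all of $\mathbb Z^2$. We extend vectors on $G_N$ by zero. Under the transform $\hat{\mathbf x}=\sum x_{j,l}e^{i(j\xi+l\eta)}$, with $\xi=\varphi+\psi$ and $\eta=\varphi-\psi$, these operators become multiplication by

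$$u=\beta ze^{i\varphi}\quad\text{and}\quad v=\beta ze^{-i\varphi},\qquad\text{where } z=\cos\psi+iR\sin\psi.\tag{2.4}$$

Through (2.4), we regard functions of $(u,v)$ as functions on the torus of all $(\xi,\eta)$.

**LEMMA 2.1.** *Let a method (1.2) for $A_N(\beta,R)$ have $m_1$ forward and $m_2$ backward sweeps, and set*

$$Q(u,v):=\prod_{B_j=L}(1-\omega_ju)\prod_{B_j=U}(1-\omega_jv).$$

*There is a polynomial $p$, depending only on the parameters, of degree at most $m_1$ in $u$ and $m_2$ in $v$, such that $P:=Q-(1-u-v)p$ satisfies*

$$Q(\mathbf L,\mathbf U)\,\mathbf e=P(\mathbf L,\mathbf U)\,\mathbf x^*\quad\text{on }G_{N-m}.\tag{2.5}$$

*Proof.* We suppress the arguments $\mathbf L,\mathbf U$. Let $Q_j$ be the product of the factors of $Q$ belonging to the first $j$ sweeps. We claim that $Q_j\mathbf y_i=p_{j,i}\mathbf b$ on $G_{N-j}$ for all $i\le j$, where the two degrees of $p_{j,i}$ are bounded by the numbers of forward and backward sweeps made so far.

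This is clear for $j=0$. For the induction step and $i<j$, apply $I-\omega_j\mathbf B_j$ to the previous identity. For $i=j$, apply $Q_{j-1}$ to

$$(I-\omega_j\mathbf B_j)\mathbf y_j=\mathbf B_j\sum_{i<j}\gamma_{j,i}\mathbf y_i,$$

which holds on $G_N$, and use commutativity. This proves the claim. Thus $Q\mathbf x=p\mathbf b$ on $G_{N-m}$. Since $\mathbf b=(I-\mathbf L-\mathbf U)\mathbf x^*$ on $G_N$, (2.5) follows. □

We call $r=P/Q$ *admissible* if, for some $m_1+m_2=m$:

- $P$ and $Q$ have degree at most $m_1+1$ in $u$ and $m_2+1$ in $v$;
- $Q$ is a nonzero product of a polynomial in $u$ and a polynomial in $v$;
- $P=Q$ on the line $u+v=1$.

We complete the zeros of the two factors of $Q$, by points at infinity, to lists of lengths $m_1+1$ and $m_2+1$. These $m+2$ points are the *poles* of $r$. If $u$ and $v$ are replaced by Möbius functions of one variable $t$, then $r$ becomes a rational function of $t$. Its poles, counted with multiplicity, lie among the $m+2$ corresponding preimages.

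**LEMMA 2.2.** *Fix $\beta$, $R$, and $m$, and write $A_N=A_N(\beta,R)$. For every absolutely continuous probability measure $\sigma$ on the torus,*

$$\liminf_{N\to\infty}\tilde\varepsilon_m(A_N)\ge\inf_r\|r\|_{L^2(\sigma)},\qquad\text{and}\qquad \liminf_{N\to\infty}\varepsilon_m(A_N)\ge\inf_r\|r\|_{L^\infty},$$

*where $r$ runs over the admissible functions.*

*Proof.* Choose $\mathbf x^*\in\ell^2(\mathbb Z^2)$ so that $|1-\omega_\beta v|^2|\hat{\mathbf x}^*|^2$ is the density of $\sigma$. Let $\mathbf x_N^*$ be its restriction to $G_N$. Suppose that for infinitely many $N$ some method achieves $\|\mathbf e_N\|_\star\le\epsilon\|\mathbf x^*_N\|_\star$.

Scale each pair $(P_N,Q_N)$ of Lemma 2.1 so that its coefficient vector has norm one. Along a subsequence, $m_1$ is constant, $(P_N,Q_N)\to(P,Q)\ne(0,0)$, and $\mathbf e_N\to\mathbf e$ weakly in $\ell^2$. The identity (2.5) passes to the limit at each lattice point, so $Q\hat{\mathbf e}=P\hat{\mathbf x}^*$.

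If $Q\equiv0$, then $P$ vanishes on a subset of the torus of positive measure. By analyticity and (2.4), this forces $P\equiv0$, which is excluded. The other conditions for admissibility are preserved under limits. Thus $r=P/Q$ is admissible and $\hat{\mathbf e}=r\hat{\mathbf x}^*$ almost everywhere. By Fatou's lemma,

$$\|r\|_{L^2(\sigma)}=\|(I-\omega_\beta\mathbf U)\mathbf e\|\le\epsilon.$$

If the methods achieve the factor $\epsilon$ for all solutions, a single limit $r$ serves for every $\sigma$. Hence $\|r\|_{L^\infty}\le\epsilon$.  □

We also need some potential theory (cf. [9, Chap. 4]). Let $\Lambda$ be a segment or a closed elliptic disk, and let $t_0\notin\Lambda$. Denote by $g(t_0,\cdot)$ the Green function of $\overline{\mathbb C}\setminus\Lambda$, extended by zero to $\Lambda$, and by $\nu$ the harmonic measure at $t_0$. For a rational function $f$ with $f(t_0)\ne0,\infty$, the Poisson–Jensen formula reads

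$$\int\log|f|\,d\nu=\log|f(t_0)|+\sum_{\text{zeros }p}g(t_0,p)-\sum_{\text{poles }p}g(t_0,p).\tag{2.6}$$

Restricting a function of several variables to curves inscribed in a set is a familiar device (cf. [2]). Here a single curve is of no use, because two well-placed poles solve the problem on it exactly. We therefore use a rotating family of curves. Averaged over this family, no pole is worth more than the one produced by $\omega_\beta$.

**LEMMA 2.3.** *Let $\Lambda$ be $[-q,q]$ or $\{|t|\le q\}$. For admissible $r$, put*

$$f_\theta(t):=r\big(C^{-1}(te^{i\theta}),\,C^{-1}(te^{-i\theta})\big).$$

*For all but finitely many $\theta\in[0,2\pi)$, we have $f_\theta(1)=1$. The poles of $f_\theta$ lie among $m+2$ points $p_j(\theta)$, and $\Sigma(\theta):=\sum_jg(1,p_j(\theta))$ satisfies*

$$\frac1{2\pi}\int_0^{2\pi}\Sigma(\theta)\,d\theta\le(m+2)\,g(1,\infty).\tag{2.7}$$

*Consequently, with $\nu$ the harmonic measure at $1$,*

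$$\Big(\frac1{2\pi}\int_0^{2\pi}\!\!\int|f_\theta|^2\,d\nu\,d\theta\Big)^{1/2}\ge e^{-(m+2)g(1,\infty)}.\tag{2.8}$$

*Proof.* By the scalar form of (2.2), $C(u)C(v)=1$ is equivalent to $u+v=1$. Since $Q$ has only finitely many zeros on this line, the first assertion follows.

If the $a_j$ are the poles of $r$, then $p_j(\theta)=C(a_j)e^{\mp i\theta}$. Applying (2.6) to $f(t)=t-p$ gives

$$g(1,p)=g(1,\infty)+\int\log|t-p|\,d\nu(t)-\log|1-p|.$$

The mean of this expression over a circle $|p|=s$ is

$$g(1,\infty)+\int\log\max(s,|t|)\,d\nu(t)-\log\max(s,1).$$

It is at most $g(1,\infty)$, because $\Lambda$ lies in the unit disk. This proves (2.7).

Finally, (2.6) gives $\int\log|f_\theta|\,d\nu\ge-\Sigma(\theta)$. Now (2.8) follows from (2.7) and Jensen's inequality. □

## 3. The Hermitian case.

Let $T_m$ be the Chebyshev polynomial of degree $m$, and set

$$\kappa_\beta:=\frac{q}{1+\sqrt{1-q^2}},\qquad\text{so that}\qquad \frac1{T_m(1/q)}=\frac{2\kappa_\beta^m}{1+\kappa_\beta^{2m}}.\tag{3.1}$$

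The matrix $A_N(\beta,0)$ is the symmetric five-point discretization of $-\Delta+\lambda$.

**THEOREM 1.** *Let $0<\beta<\frac12$. Every Hermitian matrix (1.1) with $\|L\|\le\beta$ satisfies $\varepsilon_{2k}(A)\le1/T_{2k}(1/q)$. Conversely, for every $m$,*

$$\liminf_{N\to\infty}\varepsilon_m\big(A_N(\beta,0)\big)\ge\frac1{T_{m+2}(1/q)},\qquad \liminf_{N\to\infty}\tilde\varepsilon_m\big(A_N(\beta,0)\big)\ge\kappa_\beta^{\,m+2}.\tag{3.2}$$

*Proof.* If $U=L^*$, then $XY=Y^*Y$ is Hermitian with spectrum in $[0,q^2]$. The upper bound is (2.3) with $\pi(t)=T_{2k}(\sqrt t/q)/T_{2k}(1/q)$.

For $R=0$, the points (2.4) fill the set $\{(u,\bar u):|u|\le\beta\}$. This set contains every curve of Lemma 2.3 with $t\in\Lambda=[-q,q]$. For this segment, $e^{-g(1,\infty)}=\kappa_\beta$.

Let $t$ have distribution $\nu$, and let $\theta$ be uniform and independent of $t$. Then $C^{-1}(te^{i\theta})$ has an absolutely continuous distribution on $|u|\le\beta$. Up to a null set, this disk is the diffeomorphic image of $\{|\varphi|<\pi,\ 0<\psi<\pi/2\}$ under (2.4). So the distribution lifts to an absolutely continuous measure $\sigma$ on the torus, and the left side of (2.8) equals $\|r\|_{L^2(\sigma)}$. Lemma 2.2 now gives the second inequality of (3.2).

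For the first, let $r$ be admissible with $\|r\|_{L^\infty}\le\epsilon<1$. By continuity, $|P|\le\epsilon|Q|$ on the whole torus. By Lemma 2.3, there is a $\theta$ with

$$f_\theta(1)=1,\qquad |f_\theta|\le\epsilon\ \text{ on }\Lambda,\qquad \Sigma(\theta)\le(m+2)\log(1/\kappa_\beta).$$

The rational function

$$F(t):=2\epsilon^{-2}f_\theta(t)\overline{f_\theta(\bar t)}-1$$

maps $\Lambda$ into $[-1,1]$. Its poles lie among the $p_j(\theta)$ and their conjugates. Let $V:=\log|F+\sqrt{F^2-1}|$, with the root chosen so that $V\ge0$. This function is subharmonic away from the poles, vanishes on $\Lambda$, and equals $\log|F|+O(1)$ near each pole. The maximum principle and the symmetry $g(1,\bar p)=g(1,p)$ give $V(1)\le2\Sigma(\theta)$. Hence

$$2\epsilon^{-2}-1=\cosh V(1)\le\cosh2\Sigma(\theta),$$

and so $1/\epsilon\le\cosh\Sigma(\theta)\le T_{m+2}(1/q)$. □

Thus a method whose parameters do not depend on $\mathbf b$ needs at least $2k-2$ sweeps to guarantee, on all grids, what Chebyshev SSOR guarantees with $2k$. This holds for every $k$, and not only asymptotically. Knowledge of the solution can lower the worst-case error $1/T_{m+2}(1/q)$ by at most a further factor of 2.

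## 4. The non-Hermitian case.

We first drop all symmetry assumptions. The matrix $A_N(\beta,1)$ is also the upwind discretization of a damped transport equation whose flow crosses the direction of the sweeps.

**THEOREM 2.** *Let $0<\beta<\frac12$. Every matrix (1.1) with $\|L\|,\|U\|\le\beta$ satisfies $\varepsilon_{2k}(A)\le q^{2k}$. Conversely, for every $m$,*

$$\liminf_{N\to\infty}\tilde\varepsilon_m\big(A_N(\beta,1)\big)\ge q^{m+2}.$$

*Proof.* The upper bound is (2.3) with $\pi(t)=t^k$.

For $R=1$, we have $u=\beta e^{i\xi}$ and $v=\beta e^{-i\eta}$. Hence $(C(u),C(v))$ runs diffeomorphically over the product of two circles of radius $q$. Take $\Lambda=\{|t|\le q\}$, for which $e^{-g(1,\infty)}=q$. Under $d\nu\,d\theta/2\pi$, the pair $(te^{i\theta},te^{-i\theta})$ has an absolutely continuous distribution on this product. Apply (2.8) and Lemma 2.2. □

Table 1 compares the two optimal factors with the factor $q$ of one Chebyshev-accelerated Jacobi step in the Hermitian case. Each entry refers to two sweeps.

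TABLE 1

| $2\beta$ | Chebyshev Jacobi, $q$ | Theorem 2, $q^2$ | Theorem 1, $\kappa_\beta^2$ |
|---|---|---|---|
| 0.9 | 0.6268 | 0.3929 | 0.1241 |
| 0.99 | 0.8676 | 0.7527 | 0.3358 |
| 0.9999 | 0.9860 | 0.9721 | 0.7138 |

With $\delta:=1-q$, the optimal rate of convergence is of order $\sqrt\delta$ for $R=0$ and of order $\delta$ for $R=1$. The next theorem describes the transition. From here on, $c,c_1,c_2,\dots$ and $K,K_1,\dots$ are positive absolute constants; $c$ and $K$ may change from line to line.

**THEOREM 3.** *Let $0<\delta\le\frac1{16}$ and $0\le R\le1$, and put*

$$\varrho:=\delta\,\frac{R+\sqrt\delta}{R+\delta}.$$

*For every $N$, semi-iterative SSOR with the constant factor $\omega_\beta$ yields $\varepsilon_{2k}(A_N(\beta,R))\le2e^{-ck\varrho}$. Conversely, for every $m$,*

$$\liminf_{N\to\infty}\tilde\varepsilon_m\big(A_N(\beta,R)\big)\ge e^{-K(m+2)\varrho}.$$

*Proof.* Let $\mathcal E_R$ be the elliptic disk centered at 0 with real semiaxis 1 and imaginary semiaxis $R$. Its exterior is the image of $|\zeta|>1$ under $z=\frac{1+R}2\zeta+\frac{1-R}2\zeta^{-1}$. The point $z=1+s$ corresponds to $\zeta=1+x$, where $x=x_R(s)$ solves

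$$s=Rx+\frac{1-R}{2}\,\frac{x^2}{1+x}.$$

For $0<s\le\frac14$, it follows that

$$x_R(s)\le1,\qquad x_R(s)\ge2x_R(s/4),\qquad \frac{cs}{R+\sqrt s}\le x_R(s)\le\frac{Ks}{R+\sqrt s}.\tag{4.1}$$

*Upper bound.* Put $R':=3R/\sqrt\delta$. If $R'>1$, then $\varrho\le4\delta$ and Theorem 2 suffices. So assume $R'\le1$.

Write $U=\beta(\frac{1-R}2S_1+\frac{1+R}2S_2)$, where $S_1,S_2$ are truncated shifts. Then $U-L^*=\beta R(S_2-S_1)$ and

$$\|U\mathbf x\|^2\le\beta^2\|\mathbf x\|^2-\tfrac14\beta^2(1-R^2)\|(S_2-S_1)\mathbf x\|^2.$$

Also, with $\omega=\omega_\beta$,

$$Y-X^*=(1-q^2)\,\omega\,(I-\omega L^*)^{-1}(U-L^*)(I-\omega U)^{-1},\qquad \|(I-\omega L^*)^{-1}\|\le1/\delta.$$

Combining these relations with (2.1) gives, for every unit vector $\mathbf s$,

$$\|(Y-X^*)\mathbf s\|^2\le\frac{8R^2}{(1-R^2)\delta}\big(q^2-\|Y\mathbf s\|^2\big)\le R'^2\big(q^2-\|Y\mathbf s\|^2\big).$$

The number $a=\langle XY\mathbf s,\mathbf s\rangle=\langle Y\mathbf s,X^*\mathbf s\rangle$ satisfies $|\operatorname{Re}a|\le q\|Y\mathbf s\|$ and $|\operatorname{Im}a|\le q\|(Y-X^*)\mathbf s\|$. Hence

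$$(\operatorname{Im}a)^2\le R'^2\big(q^4-(\operatorname{Re}a)^2\big).$$

So the numerical range of $XY$ lies in $q^2\mathcal E_{R'}$.

The Faber polynomials of a compact convex set containing the numerical range of a matrix have norm at most 2 at that matrix [1]. The $k$th Faber polynomial of $q^2\mathcal E_{R'}$ is $\zeta^k+(\frac{1-R'}{1+R'})^k\zeta^{-k}$. Since $q^{-2}\ge1+\delta$, its value at 1 is at least $(1+x_{R'}(\delta))^k$. By (4.1) and $R\le\sqrt\delta$,

$$x_{R'}(\delta)\ge\frac{c\,\delta^{3/2}}{R+\delta}\ge c\varrho.$$

The upper bound now follows from (2.3).

*Lower bound.* Take $\Lambda=\mathcal E_R$. For admissible $r$ and $|\varphi|\le\delta$, consider the function $z\mapsto r(\beta ze^{i\varphi},\beta ze^{-i\varphi})$. For almost every $\varphi$, it equals 1 at $z_\varphi:=1/(2\beta\cos\varphi)$. Since $1/(2\beta)=1+\delta^2/(2q)$, we have $\frac12\delta^2\le z_\varphi-1\le2\delta^2$.

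Define $\sigma$ by taking $\varphi$ uniform on $[-\delta,\delta]$ and giving $\psi$ the Poisson density that corresponds to harmonic measure at $z_\varphi$. By Lemma 2.2, (2.6), and Jensen's inequality, it suffices to prove

$$\frac1{2\delta}\int_{-\delta}^{\delta}g(z_\varphi,ae^{i\varphi})\,d\varphi\le K\varrho\qquad\text{for all }a\in\overline{\mathbb C}.\tag{4.2}$$

Let $D$ be the open disk with center $z^*:=1+4\delta^2$ and radius $4\delta^2$. It does not meet $\Lambda$. Let $g_D$ be its Green function, extended by zero. The difference $g(\cdot,p)-g_D(\cdot,p)$ is harmonic and nonnegative in $D$, so Harnack's inequality gives

$$g(z_\varphi,p)\le g_D(z_\varphi,p)+15\,g(z^*,p).\tag{4.3}$$

For $p\in D$, we have $g_D(z_\varphi,p)\le\log(8\delta^2/|\operatorname{Im}p|)$. Thus the first term of (4.3) contributes at most $K\delta\le K\varrho$ to (4.2).

For the second term, put

$$J(a):=\int_{-\pi}^{\pi}g(z^*,ae^{i\varphi})\,\frac{1-q^2}{|1-qe^{i\varphi}|^2}\,d\varphi.$$

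The kernel is at least $1/(2\delta)$ for $|\varphi|\le\delta$, so it is enough to bound $J$. For $|a|\ge1$, superharmonicity of $g(z^*,\cdot)$ outside the unit disk gives $J(a)\le2\pi g(z^*,a/q)$. For $|a|<1$, subharmonicity of $J$ gives $J(a)\le\max_{|a'|=1}J(a')$.

Now write $x_1:=x_R(4\delta^2)$ and $x_2:=x_R(\delta)$, so that $2x_1\le x_2\le1$. A point $p$ with $|p|\ge1/q$ corresponds to $|\zeta|\ge1+x_2$. The formula for the Green function of the exterior of the unit disk therefore gives

$$g(z^*,p)\le\log\frac{(1+x_1)(1+x_2)-1}{x_2-x_1}\le\frac{6x_1}{x_2}\le K\varrho,$$

where the last step uses (4.1). This proves (4.2). □

## 5. An example.

For Poisson's equation, the conditioning is determined by the size of the grid, so we cannot first let $N$ tend to infinity. We therefore fix $N$ and consider $A_N(\beta,0)$ with $0<\beta\le\frac12$. The value $\beta=\frac12$ is Poisson's equation. For it, Chebyshev SSOR reduces the energy norm of the error by a fixed factor in $O(\sqrt N)$ sweeps [13, Chap. 15].

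**THEOREM 4.** *Let $A=A_N(\beta,0)$, and let $\mathbf x^*$ be the coordinate vector of the center of the grid. For $m\ge1$, put*

$$H:=\sqrt{1-2\beta}+\frac{m\log(em)}{N}.$$

*If $mH\le c$, then every $m$-sweep method satisfies*

$$\|\mathbf e\|\ge\frac1{N+2}\,\exp\big(-Km\sqrt H\big).\tag{5.1}$$

*Proof.* Let $r=P/Q$ be as in Lemma 2.1. Put $H_1:=K_1H$, with $K_1\ge1$ to be fixed below. The constant $c$ is chosen after $K_1$, and in particular so that $\beta\ge\frac14$ and $H_1\le1$. We choose a segment that avoids the poles of $r$, bound $r$ on it by a multiple of $\|\mathbf e\|$, and then apply (2.6).

*Choice of the segment.* Let $\Lambda:=[\beta/2,\beta]$ and $f(t):=r(te^{i\varphi},te^{-i\varphi})$. The finite poles of $f$ lie among the points $p_j=e^{\mp i\varphi}/\omega_j$, where $\omega_j\ne0$. The number $|\arg p_j|$ is the distance on the circle from $\varphi$ to a fixed angle $\varphi_j$.

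Call $\varphi$ *bad* if, for some $j$, the open arc of length $2jH_1/(5m)$ centered at $\varphi$ contains at least $j$ of these angles. We use the covering argument behind Cartan's lemma. Any compact set of bad points is covered by finitely many such arcs, with no point in more than two of them. So the bad set has measure at most $4H_1/5$.

Fix a $\varphi\in(0,H_1)$ that is not bad. After reordering the poles,

$$d_j:=\min\{1,\operatorname{dist}(p_j,\Lambda)\}\ge c_1jH_1/m.\tag{5.2}$$

Hence $\sum_j1/d_j\le N/(c_1K_1)$. We take $K_1$ so large that this is at most $N/12$.

*A bound on the segment.* Fix $t\in\Lambda$ and a point $(\xi_0,\eta_0)$ of the torus at which $(u,v)=(te^{i\varphi},te^{-i\varphi})$. We construct a trigonometric polynomial $\chi$ for which $|\chi Q|$ is largest at this point.

Divide the $j$th factor of $Q$ by its value at $(\xi_0,\eta_0)$, and write the quotient as $1+w_j$. With $s_1:=\sin\frac{\xi-\xi_0}2$ and $s_2:=\sin\frac{\eta-\eta_0}2$, we have $|w_j|\le(|s_1|+|s_2|)/(2d_j)$. Therefore

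$$|(1+w_j)(1-w_j)|\le\Big(1+\frac{s_1^2}{2d_j^2}\Big)\Big(1+\frac{s_2^2}{2d_j^2}\Big).\tag{5.3}$$

The normalized Fejér kernel $F_n(2y):=\sin^2(ny)/(n\sin y)^2$ has degree $n-1$. For $n\ge2$,

$$\frac1{F_n(2y)}=1+\sin^2y\sum_{l=1}^{n-1}\frac1{\sin^2(y+l\pi/n)}\ge1+\frac{n^2\sin^2y}{\pi^2},\tag{5.4}$$

because one of the points $y+l\pi/n$ in the sum lies within $\pi/n$ of $\pi\mathbb Z$. Set $n_j:=\lceil3/d_j\rceil$ and

$$\chi:=\prod_j(1-w_j)\,F_{n_j}(\xi-\xi_0)\,F_{n_j}(\eta-\eta_0).$$

Then $\chi(\xi_0,\eta_0)=1$. By (5.3) and (5.4), $|\chi Q|\le|Q(\xi_0,\eta_0)|$ everywhere. The degree of $\chi$ in each variable is at most $n:=\sum_j n_j\le m+N/4$. Since $m^2\le cN$, we have $2(n+m)+1\le N$ when $c$ is small.

Convolve (2.5) with the coefficients of $\chi$. The resulting identity holds on $G_{N-m-n}$. This grid contains $G_{n+m+1}$, which supports the whole right-hand side. With normalized measure on the torus, we obtain

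$$\|\chi P\|_{L^2}\le\|\chi Q\|_{L^\infty}\|\mathbf e\|=|Q(\xi_0,\eta_0)|\,\|\mathbf e\|.$$

The polynomial $\chi P$ has at most $(N+2)^2$ coefficients, so $|P(\xi_0,\eta_0)|\le(N+2)\|\chi P\|_{L^2}$. We conclude that

$$|f(t)|\le(N+2)\|\mathbf e\|\qquad(t\in\Lambda).\tag{5.5}$$

*Conclusion.* At $t_0:=1/(2\cos\varphi)$ we have $f(t_0)=1$, since no $p_j$ is real and positive. Also $0<t_0-\beta\le H_1^2$. By (5.2), $H_1^2\le d_j/2$ for all $j$ when $c$ is small.

Let $g'$ be the Green function for the subsegment $[\beta-d_j/8,\beta]$, so that $g\le g'$. Consider the points at distance $d_j/2$ from this subsegment. By scaling, $g'(\cdot,p_j)\le K$ and $g'(\cdot,\infty)\ge c_2$ at those points. The maximum principle then gives

$$g(t_0,p_j)\le K\,g'(t_0,\infty)\le KH_1/\sqrt{d_j}.$$

Each pole at infinity contributes $g(t_0,\infty)\le KH_1$. By (5.2), the sum over all poles is at most

$$KH_1\sum_{j\le m}\sqrt{\frac{m}{jH_1}}+K(m+2)H_1\le Km\sqrt H.$$

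Together with (2.6) and (5.5), this proves (5.1). □

**COROLLARY 5.1.** *Let $m(N)$ be the least number of sweeps with which $\|\mathbf e\|\le N^{-2}\|\mathbf x^*\|$ can be achieved for every $\mathbf x^*$, where the parameters may depend on $\mathbf x^*$. For large $N$, the following hold.*

(i) *If $1-2\beta=N^{-\alpha}$ with $0<\alpha<\frac43$ fixed, then $m(N)$ is of exact order $N^{\alpha/4}\log N$. Chebyshev SSOR attains this order.*

(ii) *For Poisson's equation, $m(N)\ge c\,(N\log N)^{1/3}$.*

*Proof.* By Theorem 4, $m=m(N)$ satisfies either $mH>c$ or $m\sqrt H\ge c\log N$. For $\beta=\frac12$, either alternative implies (ii).

In case (i), suppose that $m\le N^{\alpha/4}\log N$. Then $H\le2N^{-\alpha/2}$ for large $N$, and $mH\to0$. The second alternative gives the lower bound. The upper bound follows from Theorem 1, because $1-\kappa_\beta$ is of order $N^{-\alpha/4}$ and the two norms differ by a factor $O(N^{\alpha/2})$. □

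Part (i) with $\alpha=1$ corresponds to an implicit step for the heat equation with a time step of order $h$. Part (ii) rules out a logarithmic number of sweeps for Poisson's equation, but it falls short of the exponent $\frac12$. That exponent is recovered if extreme cancellation is excluded. The proof uses exponential weights in the manner of Combes and Thomas [4].

**PROPOSITION 5.2.** *There are an $\epsilon_0>0$ and right-hand sides $\mathbf b_N$ for $A_N(\frac12,0)$ with the following property. Fix $p\ge1$. For large $N$, every method with*

$$|\omega_j|\le2\qquad\text{and}\qquad|\gamma_{j,i}|\le N^{p(j-i)}$$

*that achieves $\|\mathbf e\|\le\epsilon_0\|\mathbf x^*\|$ uses $m\ge c\sqrt{N/(p\log N)}$ sweeps.*

*Proof.* Let $\mathbf b_N$ consist of the grid values of a fixed smooth function $f\ge0$, $f\not\equiv0$, with compact support in the part $x<y$ of the open square. After scaling, $\mathbf x^*$ converges to the solution of $-\Delta w=f$, which is positive. So, for large $N$, the restriction of $\mathbf x^*$ to the triangle $\{j-l\ge N\}$ has norm at least $2\epsilon_0\|\mathbf x^*\|$, with $\epsilon_0>0$ fixed.

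Let $W$ multiply $x_{j,l}$ by $e^{\vartheta(j-l)}$, where $\vartheta>0$. Both $WLW^{-1}$ and $WUW^{-1}$ have norm at most $\frac12\cosh\vartheta$, and $L^{4N+1}=U^{4N+1}=0$. Hence each sweep, conjugated by $W$, has norm at most

$$\tfrac12\sum_{k=1}^{4N}\cosh^k\vartheta\le2Ne^{2N\vartheta^2}.$$

Since $\|W\mathbf b_N\|\le\|\mathbf b_N\|\le2\|\mathbf x^*\|$, induction in (1.2) gives

$$\|W\mathbf x\|\le4N^p\big(4N^{p+1}e^{2N\vartheta^2}\big)^m\|\mathbf x^*\|.$$

Take $\vartheta=1/(4m)$. Then the restriction of $\mathbf x$ to the triangle has norm at most

$$4N^p(4N^{p+1})^m\,e^{-N/(8m)}\|\mathbf x^*\|.$$

If $\|\mathbf e\|\le\epsilon_0\|\mathbf x^*\|$, this quantity must be at least $\epsilon_0\|\mathbf x^*\|$, and the assertion follows. □

For Poisson's equation with unrestricted parameters, the optimal exponent of $N$ therefore lies between $\frac13$ and $\frac12$. We have not determined its value.
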